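# A Short Proof of Stable Recovery of Sparse Signals With Partial Support Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter gives a short, self-contained proof of the theorem of Yu and Baek on stable recovery by weighted $\ell_1$-minimization, with the original hypotheses and constants. The theorem assumes that $\delta_{k+a}+\gamma\theta_{k+a,b}<1$ for an explicit $\gamma$, that $b\le 4a$, and that the support estimate has at most $a$ wrong indices. Its original proof cuts the error into sorted blocks and uses Ozeki's inequality and the shifting inequality. We replace these steps by a duality argument that needs only the arithmetic–geometric mean inequality. With a modified $\gamma$, the same proof covers arbitrary weights in $[0,1]$ and a second noise model.**

***Index Terms*—Compressive sensing, partial support information, restricted orthogonality, weighted $\ell_1$-minimization.**

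## I. Introduction

Compressive sensing seeks to reconstruct a nearly sparse signal $\mathbf x\in\mathbb R^n$ from measurements

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ typically has far fewer rows than columns and $\mathbf e$ is noise. Guarantees for reconstruction by $\ell_1$-minimization are often stated through two constants of Candès and Tao [1]. A vector is called $s$-sparse if it has at most $s$ nonzero entries.

*Definition 1:* (RIC). For $1\le s\le n$, the *restricted isometry constant* $\delta_s$ is the least number for which all $s$-sparse $\mathbf u$ satisfy

$$(1-\delta_s)\|\mathbf u\|_2^2\le\|\mathbf A\mathbf u\|_2^2\le(1+\delta_s)\|\mathbf u\|_2^2 .$$

*Definition 2:* (ROC). For $s+b\le n$, the *restricted orthogonality constant* $\theta_{s,b}$ is the least number for which

$$|\langle\mathbf A\mathbf u,\mathbf A\mathbf u'\rangle|\le\theta_{s,b}\|\mathbf u\|_2\|\mathbf u'\|_2$$

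whenever $\mathbf u$ is $s$-sparse, $\mathbf u'$ is $b$-sparse, and their supports are disjoint.

Cai, Wang and Xu obtained recovery conditions in these constants, first from their *shifting inequality* [2] and then from an inequality between the $\ell_1$- and $\ell_2$-norms [3]. To make use of an estimate of the support, Friedlander *et al.* [4] analyzed the program

$$\min_{\mathbf z}\|\mathbf z\|_{1,\mathbf w}\quad\text{subject to }\|\mathbf A\mathbf z-\mathbf y\|_2\le\epsilon, \tag{2}$$

where $\|\mathbf z\|_{1,\mathbf w}=\sum_i w_i|z_i|$ and the weights are lowered on the estimated support. Yu and Baek [5] combined the shifting inequality with Ozeki's inequality [6] to give a guarantee for (2) in terms of the RIC and ROC. Chen and Li [7] later proved a guarantee with different orders and constants, using a lemma of Cai and Zhang [8].

The main difficulty in [5] is to bound $\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle$, where $\mathbf u$ is a sparse part of the error and $\mathbf v$ is the remainder. Since $\mathbf v$ is not sparse, the proofs in [2], [3], [5] split it into sparse blocks and then control the sum of their norms.

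In this letter we leave $\mathbf v$ whole. We apply the ROC once, to the largest entries of $\mathbf A^T\mathbf A\mathbf u$, and complete a square. This use of the ROC comes from the dual certificate construction of Candès and Tao [1, Lemma 2.1]. Our contribution is the observation that, together with $|g|\le t+g^2/(4t)$ for $t>0$, it does the work of the entire block analysis, with no loss in the constants.

Section II states and proves the theorem. Section III compares the proof with earlier ones, Section IV treats general weights and other noise models, and Section V concludes.

## II. Recovery by the Weighted $\ell_1$-Minimization

For $B\subseteq\{1,\dots,n\}$, the vector $\mathbf x_B$ agrees with $\mathbf x$ on $B$ and vanishes elsewhere. "Largest" always refers to magnitude, with ties broken arbitrarily. Let $T_0$ index the $k$ largest entries of $\mathbf x$. Let $T$ be a support estimate with $|T|=l$ and $|T\cap T_0|=\alpha l$. Fix $w\in[0,1]$, and put $w_i=w$ for $i\in T$ and $w_i=1$ for $i\notin T$. As in Definition 2, writing $\theta_{k+a,b}$ presupposes $k+a+b\le n$.

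*Theorem 2.1:* (Yu and Baek [5]) Let (1) hold with $\|\mathbf e\|_2\le\epsilon$. Let $a,b$ be positive integers with $(1-\alpha)l\le a$ and $b\le4a$, and set

$$\gamma=\begin{cases}\gamma_1:=\dfrac{w\sqrt k+(1-w)\sqrt{k-\alpha l}}{\sqrt b}, & b\le 2wa,\\[3mm] \gamma_2:=\dfrac{w\sqrt k+(1-w)\sqrt{k+l-2\alpha l}}{\sqrt b}, & 2wa<b\le4a.\end{cases} \tag{3}$$

If

$$\delta_{k+a}+\gamma\theta_{k+a,b}<1, \tag{4}$$

then every solution $\mathbf x^*$ of (2) satisfies

$$\|\mathbf x-\mathbf x^*\|_2\le C_1\epsilon+C_2E, \tag{5}$$

where $E=w\|\mathbf x_{T_0^c}\|_1+(1-w)\|\mathbf x_{T_0^c\cap T^c}\|_1$ and

$$C_1=\frac{2\sqrt{(1+\gamma^2)(1+\delta_{k+a})}}{1-\delta_{k+a}-\gamma\theta_{k+a,b}},\qquad C_2=\frac2{\sqrt b}\left(1+\frac{\sqrt{1+\gamma^2}\,\theta_{k+a,b}}{1-\delta_{k+a}-\gamma\theta_{k+a,b}}\right). \tag{6}$$

Observe that $E=\|\mathbf x_{T_0^c}\|_{1,\mathbf w}$. In particular, the theorem gives exact recovery when $\mathbf x$ is $k$-sparse and $\epsilon=0$.

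*Proof:* Write $\delta=\delta_{k+a}$, $\theta=\theta_{k+a,b}$ and $\mathbf h=\mathbf x^*-\mathbf x$. Let $T_*$ index the $a$ largest entries of $\mathbf h$ outside $T_0$, and put

$$S=T_0\cup T_*,\qquad \mathbf u=\mathbf h_S,\qquad \mathbf v=\mathbf h_{S^c},\qquad \tau=\min_{i\in T_*}|h_i| .$$

Then $\|\mathbf v\|_\infty\le\tau$. We control $\mathbf v$ through the single number

$$R=\frac1{\sqrt b}\left(\|\mathbf v\|_1+\frac{b\tau}4\right).$$

*Lemma 2.2:* We have $\|\mathbf v\|_2\le R$ and $|\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle|\le\theta\|\mathbf u\|_2R$.

*Proof of the lemma:* The arithmetic–geometric mean inequality gives the first claim, since $\|\mathbf v\|_2^2\le\tau\|\mathbf v\|_1\le R^2$.

For the second, let $\mathbf g=\mathbf A^T\mathbf A\mathbf u$ and $t=\theta\|\mathbf u\|_2/\sqrt b$. Let $B$ index the $b$ largest entries of $\mathbf g$ outside $S$. By Definition 2,

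$$\|\mathbf g_B\|_2^2=\langle\mathbf A\mathbf u,\mathbf A\mathbf g_B\rangle\le t\sqrt b\,\|\mathbf g_B\|_2 .$$

Hence $\|\mathbf g_B\|_2^2\le bt^2$, and the choice of $B$ forces $|g_i|\le t$ outside $S\cup B$. If $t=0$, then $\mathbf g$ vanishes outside $S$ and the claim follows. Otherwise we use $|g_i|\le t+g_i^2/(4t)$ on $B$, which is the inequality $(|g_i|-2t)^2\ge0$. This yields

$$|\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle|\le\sum_{i\notin S}|g_i||v_i|\le t\|\mathbf v\|_1+\frac{\tau\|\mathbf g_B\|_2^2}{4t}\le t\left(\|\mathbf v\|_1+\frac{b\tau}4\right)=\theta\|\mathbf u\|_2R.\qquad\square$$

*Bounding $R$.* Since $\mathbf x$ is feasible, $\sum_iw_i(|x_i+h_i|-|x_i|)\le0$. The bracket is at least $-|h_i|$ on $T_0$, and at least $|h_i|-2|x_i|$ outside $T_0$. Thus

$$\|\mathbf h_{T_0^c}\|_{1,\mathbf w}\le\|\mathbf h_{T_0}\|_{1,\mathbf w}+2E. \tag{7}$$

Define

$$W=\sum_{i\in T_0}w_i^2,\qquad D=\sum_{i\notin T_0}(1-w_i),\qquad d=\max\Big\{0,\,D+\frac b4-a\Big\},\qquad \gamma_0=\sqrt{\frac{W+d^2/a}{b}} . \tag{8}$$

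For $i\notin T_0$ let $c_i=\min\{|h_i|,\tau\}$, which equals $\tau$ on $T_*$ and $|v_i|$ outside $S$. Summing $w_i|h_i|\ge w_ic_i\ge c_i-(1-w_i)\tau$ over $i\notin T_0$ gives

$$\|\mathbf h_{T_0^c}\|_{1,\mathbf w}\ge\|\mathbf v\|_1+(a-D)\tau. \tag{9}$$

By (7), (9) and the Cauchy–Schwarz inequality,

$$\sqrt b\,R\le\sum_{i\in T_0}w_i|h_i|+d\tau+2E\le\sqrt{W+d^2/a}\,\sqrt{\|\mathbf h_{T_0}\|_2^2+a\tau^2}+2E .$$

Because $\|\mathbf h_{T_0}\|_2^2+a\tau^2\le\|\mathbf u\|_2^2$, we conclude that

$$R\le\gamma_0\|\mathbf u\|_2+2E/\sqrt b. \tag{10}$$

*Checking that $\gamma_0\le\gamma$.* Put $p=k-\alpha l$ and $r=(1-\alpha)l\le a$. Then $W=w^2k+(1-w^2)p$ and $D=(1-w)r$. Also $\sqrt b\,\gamma=w\sqrt k+(1-w)\sqrt q$, with $q=p$ in the first line of (3) and $q=p+r$ in the second.

In the first line $D+b/4\le(1-w)a+wa=a$, so $d=0$. In the second line $b\le4a$ gives $d\le(1-w)r$. Either way $d^2/a\le(1-w)^2(q-p)$. Since $p\le\sqrt{kq}$,

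$$b\gamma_0^2\le w^2k+2w(1-w)p+(1-w)^2q\le b\gamma^2. \tag{11}$$

So (10) holds with $\gamma$ in place of $\gamma_0$.

*Bounding the error.* Both $\mathbf x$ and $\mathbf x^*$ are feasible, so $\|\mathbf A\mathbf h\|_2\le2\epsilon$. By Definition 1 and Lemma 2.2,

$$(1-\delta)\|\mathbf u\|_2^2\le\langle\mathbf A\mathbf u,\mathbf A\mathbf h\rangle-\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle\le\left(2\epsilon\sqrt{1+\delta}+\theta R\right)\|\mathbf u\|_2. \tag{12}$$

Inserting (10) and using (4), we get

$$\|\mathbf u\|_2\le\frac{2\epsilon\sqrt{1+\delta}+2\theta E/\sqrt b}{1-\delta-\gamma\theta}, \tag{13}$$

which is also true when $\mathbf u=\mathbf 0$. Finally, Lemma 2.2, (10) and the triangle inequality in $\mathbb R^2$ give

$$\|\mathbf h\|_2\le\sqrt{\|\mathbf u\|_2^2+R^2}\le\sqrt{1+\gamma^2}\,\|\mathbf u\|_2+2E/\sqrt b. \tag{14}$$

Substituting (13) into (14) gives (5) with the constants (6). ∎

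## III. Discussion

We now describe what the proof removes from earlier arguments and what it takes from them.

1) The proof in [5], the only earlier proof of Theorem 2.1 known to us, sorts $\mathbf v$, pads it with zeros and cuts it into blocks of size $b$. It bounds the sum of the block norms in three ranges. For $b\le2wa$ and $2wa<b\le2a$ it uses Ozeki's inequality and a telescoping sum. For $2a<b\le4a$ it refers to a proof in [2] based on the shifting inequality. Lemma 2.2 replaces all of this and needs no relation between $a$ and $b$. The two lines of (3) enter only in the numerical check (11). We retain the set $S$ from [2], [5], inequality (7) from the argument of [4], and the standard closing steps (12)–(14) from [2], [5], [9].

2) The closest estimate to Lemma 2.2 is in [3], which treats unweighted recovery. Proposition 1 there states that
$$\|\mathbf z\|_2\le\frac{\|\mathbf z\|_1}{\sqrt b}+\frac{\sqrt b}4\Big(\max_i|z_i|-\min_i|z_i|\Big),\qquad\mathbf z\in\mathbb R^b,$$
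and is proved by locating extremal vectors and optimizing over them. Summed over sorted blocks, it telescopes to a bound of the form $R$. The statement of Lemma 2.2 is therefore implicit in [3], and we claim only its direct proof, which avoids the norm inequality, the blocks and the telescoping. The proof of [3, Theorem 1] also tracks a single threshold entry, as we do with $\tau$, and uses $\|\mathbf v\|_2^2\le\|\mathbf v\|_\infty\|\mathbf v\|_1$.

3) The lemma of Cai and Zhang [8, Lemma 5.1], on which [7] rests, also bounds $\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle$ for non-sparse $\mathbf v$. Applied here, it gives $\max\{\|\mathbf v\|_1/\sqrt b,\ \tau\sqrt b\}$ in place of $R$. This exceeds $R$ whenever $\|\mathbf v\|_1<3b\tau/4$, so it is not a direct substitute for Lemma 2.2.

The proof also gives somewhat more than Theorem 2.1, because (12)–(14) work for every $\gamma\ge\gamma_0$ satisfying (4). We note two consequences, still assuming $(1-\alpha)l\le a$ and $b\le4a$.

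First, $d=0$ whenever $b\le4wa$. Hence $\gamma_1$ may be used on twice the range stated in (3).

Second, $d^2/a\le(1-w)^2(1-\alpha)l$ gives

$$b\gamma_0^2\le k-(1-w)(2\alpha-1+w)\,l .$$

For $w<1$ and $l\ge1$, the coefficient $\gamma_0$ is thus smaller than the unweighted coefficient $\sqrt{k/b}$ of [2] as soon as $\alpha>(1-w)/2$. The coefficient $\gamma_2$ has this property only when $\alpha>1/2$.

## IV. Extensions

The form of the weights was used only to identify $E$ and to prove (11). The noise constraint was used only to make $\mathbf x$ feasible and to bound $\langle\mathbf A\mathbf u,\mathbf A\mathbf h\rangle$. Both can therefore be changed. For earlier guarantees with arbitrary weights, see Needell, Saab and Woolf [10].

*Theorem 4.1:* Let (1) hold, let $\mathbf w\in[0,1]^n$, and let $T_0$ be any set of $k$ indices. Let $a,b$ be positive integers with $k+a+b\le n$. Suppose that (4) holds for some $\gamma\ge\gamma_0$, with $\gamma_0$ given by (8). Put $E=\|\mathbf x_{T_0^c}\|_{1,\mathbf w}$, and define $C_1,C_2$ by (6).

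(i) If $\|\mathbf e\|_2\le\epsilon$, every solution of (2) satisfies (5).

(ii) If $\|\mathbf A^T\mathbf e\|_\infty\le\eta$, every solution $\mathbf x^*$ of

$$\min_{\mathbf z}\|\mathbf z\|_{1,\mathbf w}\quad\text{subject to }\|\mathbf A^T(\mathbf A\mathbf z-\mathbf y)\|_\infty\le\eta \tag{15}$$

satisfies

$$\|\mathbf x-\mathbf x^*\|_2\le C_3\eta+C_2E,\qquad C_3=\frac{2\sqrt{(1+\gamma^2)(k+a)}}{1-\delta_{k+a}-\gamma\theta_{k+a,b}}. \tag{16}$$

*Proof:* In both parts $\mathbf x$ is feasible, so Lemma 2.2 and (7)–(10) hold unchanged. Part (i) follows from (12)–(14). In part (ii) we have $\|\mathbf A^T\mathbf A\mathbf h\|_\infty\le2\eta$, and hence

$$\langle\mathbf A\mathbf u,\mathbf A\mathbf h\rangle\le2\eta\|\mathbf u\|_1\le2\eta\sqrt{k+a}\,\|\mathbf u\|_2 .$$

Replace $\epsilon\sqrt{1+\delta}$ by $\eta\sqrt{k+a}$ in (12) and (13), and apply (14). ∎

By (11), part (ii) contains [5, Theorem 4.1].

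Gaussian noise is handled as in [5]. Suppose that $\mathbf A$ has unit-norm columns and $\mathbf e\sim N(\mathbf 0,\sigma^2\mathbf I_m)$, and set

$$\epsilon=\sigma\sqrt{m+2\sqrt{m\ln m}},\qquad \eta=\sigma\sqrt{2\ln n}.$$

The tail bounds of Cai, Xu and Zhang [11] give $\Pr(\|\mathbf e\|_2\le\epsilon)\ge1-1/m$ and $\Pr(\|\mathbf A^T\mathbf e\|_\infty\le\eta)\ge1-2/\sqrt{\pi\ln n}$. Applying Theorem 4.1 on these events gives the following.

*Corollary 4.2:* In this Gaussian setting, and under the hypotheses of Theorem 4.1, the solutions of (2) satisfy (5) with probability at least $1-1/m$. The solutions of (15) satisfy (16) with probability at least $1-2/\sqrt{\pi\ln n}$.

## V. Conclusions

We proved the theorem of Yu and Baek, with its original constants, directly from the definitions of the RIC and ROC. One application of the ROC and one completed square take the place of the block decomposition, Ozeki's inequality and the shifting inequality. The argument produces a single coefficient $\gamma_0$ that is valid for all weights in $[0,1]$ and, under the hypotheses of Theorem 2.1, never exceeds the original one.

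## References

[1] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005. Numbering as in arXiv:math/0502327.

[2] T. Cai, L. Wang, and G. Xu, "Shifting inequality and recovery of sparse signals," *IEEE Trans. Signal Process.*, vol. 58, no. 3, pp. 1300–1308, 2010.

[3] T. Cai, L. Wang, and G. Xu, "New bounds for restricted isometry constants," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4388–4394, 2010. Numbering as in arXiv:0911.1564.

[4] M. Friedlander, H. Mansour, R. Saab, and Ö. Yilmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 1122–1134, 2012.

[5] X. Yu and S. J. Baek, "Sufficient conditions on stable recovery of sparse signals with partial support information," *IEEE Signal Process. Lett.*, vol. 20, no. 5, pp. 539–542, 2013.

[6] N. Ozeki, "On the estimation of inequalities by maximum and minimum values," *J. College Arts Sci. Chiba Univ.*, vol. 5, no. 2, pp. 199–203, 1968.

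[7] W. Chen and Y. Li, "Recovery of signals under the condition on RIC and ROC via prior support information," arXiv:1603.03465, 2016.

[8] T. Cai and A. Zhang, "Compressed sensing and affine rank minimization under restricted isometry," *IEEE Trans. Signal Process.*, vol. 61, no. 13, pp. 3279–3290, 2013.

[9] E. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus Math.*, vol. 346, no. 9–10, pp. 589–592, 2008.

[10] D. Needell, R. Saab, and T. Woolf, "Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information," arXiv:1606.01295, 2016.

[11] T. Cai, G. Xu, and J. Zhang, "On recovery of sparse signals via $\ell_1$ minimization," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, pp. 3388–3397, 2009.
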